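\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\L}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\boldsymbol{\pi}}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Decentralized stability conditions of optimal radius\\ for networked systems with uncertain links}
\author{Claude}
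\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Well-posed networks of stable linear agents are considered on arbitrary graphs, with links described by integral quadratic constraints (IQCs). Let $\gamma$ be the best bound that centralized IQC analysis gives for the gain from the largest link disturbance to the largest link signal. The main result assigns to each link two IQCs that involve only the agents within distance $r$. Together they imply robust stability, with no assumption that the network is stable with ideal links. Conversely, they are feasible whenever $\gamma<r+1$, and they certify the gain bound $\Gamma$ whenever $\gamma<\sum_{l=1}^{r+1}(\Gamma/(1+\Gamma))^l$. Both thresholds are optimal among all tests in which each agent decides from the models within distance $r$. For time-invariant agents and gain-bounded, possibly time-varying links, $\gamma$ is the true worst-case gain. It is also shown that single-agent conditions, coupled by one multiplier per edge, contain the known link-wise and neighbourhood conditions, and are feasible whenever the girth exceeds $2\gamma$. The factor $2$ is sharp.
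\end{abstract}

\section{Introduction}

A stability certificate for a large network is most useful when it splits into pieces that each need only a small part of the model. Such splittings have been built from dissipativity~\cite{moylan,arcak}, and from integral quadratic constraints (IQCs)~\cite{megretski,andersen,pates}. They are usually sufficient conditions, and it is hard to tell what has been lost.

The setting of this paper is that of Mariano and Cantoni~\cite{mc1}: stable linear agents communicate over a graph through uncertain links, and the loop is well-posed. In~\cite[Prop.~1]{mc1}, a monolithic IQC is split into one condition per edge. In~\cite[Prop.~1]{mc2}, it is split into one condition per neighbourhood. Neither result has a converse. Both also assume that the network is stable with ideal links, which is itself a global property. The search for less conservative decompositions is left open in both papers.

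Here it is determined how far a decentralized condition has to look. The answer depends on one number $\gamma$, the best bound that centralized IQC analysis gives for the gain from $\max_b\|d_b\|$ to $\max_b\|w_b\|$, where $d_b$ and $w_b$ are the disturbance and the signal on link $b$. It is finite exactly when the ideal network is stable and the monolithic IQC holds for some scaling of the multipliers. The results are as follows.
\begin{itemize}
\item Conditions of radius $r$ are given that imply robust stability, including stability with ideal links. They are feasible whenever $\gamma<r+1$, whatever the size, degrees, or structure of the graph. The gain bound they certify approaches $\gamma$ exponentially in $r$ (Theorem~\ref{thm:main}).
\item No test in which each agent decides from the models within distance $r$ has a better guarantee in terms of $\gamma$, for any $r$ and any target gain (Theorem~\ref{thm:sharp}).
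\item If neighbours share one multiplier per edge, then conditions on single agents are feasible whenever the girth exceeds $2\gamma$, and this is sharp. On every graph, these conditions contain those of~\cite{mc1,mc2} (Theorem~\ref{thm:single}).
\end{itemize}
For time-invariant agents and gain-bounded links, which may be time-varying, $\gamma$ is the true worst-case gain (Proposition~\ref{prop:exact}). In that case, feasibility at a fixed radius and level is necessary and sufficient for a family of networks to have a size-independent gain bound.

Several ideas come from earlier work. Measuring the worst signal in a network is usual in scalable stability analysis~\cite{besselink}. Slowly varying cut-offs are used to localize lower norms of linear band operators~\cite{lindner,chandler}, including on $\ell^\infty$~\cite[Prop.~5.20]{zhang}; here they are applied to IQC certificates, with a profile that turns out to be optimal. The local test for the ideal network resembles the residual small-gain test of system level synthesis~\cite{sls}. Relaxed small-gain conditions with a converse appear in~\cite{noroozi}. Indistinguishability is the standard route to lower bounds in distributed computing~\cite{linial}, and is developed for stability certificates in~\cite{peng}. The shared multipliers are neutral supplies~\cite{willems,langbort}. Their necessity on acyclic graphs is shown in~\cite{jokic}, for networks with an additive Lyapunov function, and Theorem~\ref{thm:single} gives an input-output converse that allows cycles. Proposition~\ref{prop:exact} adapts arguments of~\cite{shamma,treil} to the present norm.

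Notation is fixed in Section~\ref{sec:prelim}, and the model in Section~\ref{sec:model}. The centralized benchmark $\gamma$ is studied in Section~\ref{sec:robust}. The main result and its optimality are established in Section~\ref{sec:main}, and the single-agent conditions in Section~\ref{sec:single}. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
The symbol $\one$ denotes a vector of ones, $I$ an identity, and $(t)_+:=\max\{t,0\}$. Inequalities between real vectors are entry-wise. If a non-negative square matrix $\mathbf{p}$ has all row sums below one, then $(I-\mathbf{p})^{-1}=\sum_{l\geq0}\mathbf{p}^l$ is non-negative. In a Hilbert space, for scalars $s,t\geq0$,
\begin{equation}\label{eq:cs}
\|sx+tx'\|^2\leq(s+t)\big(s\|x\|^2+t\|x'\|^2\big).
\end{equation}

\subsection{Signals and systems}
The space $\L_2^p$ consists of the square integrable maps $[0,\infty)\to\mathbb{R}^p$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. Truncation to $[0,\tau)$ is denoted by $\tr_\tau$, and $\L_{2e}^p$ is the space of signals whose truncations all lie in $\L_2^p$. The norm
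\[
\mx{x}:=\max_b\|x_b\|,
\]
with the maximum taken over coordinates, is equivalent to $\|x\|$ for fixed $p$.

A \emph{system} is a causal map $G:\L_{2e}^q\to\L_{2e}^p$ with $G(0)=0$. It is \emph{stable} if $\|G(x)\|\leq C\|x\|$ on $\L_2^q$ for some $C$, and the least such $C$ is $\|G\|$. By causality, a gain bound in either norm also holds between the truncations of input and output, for all inputs in $\L_{2e}^q$. A \emph{form} is a map $x\mapsto\ip{x}{\Pi x}$ with $\Pi$ bounded, linear, and self-adjoint.

\subsection{Graphs}
Let $\G=(\V,\E)$ be a finite simple graph with $m$ edges and no isolated vertex. Vertex $i$ has neighbour set $\N_i$ and incident edge set $\E_i$. Each edge $\{i,j\}$ carries two \emph{links}, $(i,j)$ and $(j,i)$, and $\B$ is the set of all $2m$ links. The link $b=(j,i)$ has tail $b^-:=j$ and head $b^+:=i$. For an integer $r\geq0$, let
\[
\V_r(c):=\{i\in\V\mid\dist(c,i)\leq r\},
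\]
and let $\B_r(c)$ be the set of links with at least one end in $\V_r(c)$. The \emph{girth} is the length of a shortest cycle.

\section{Networked system model}\label{sec:model}

Link $b$ has output $w_b$, and delivers the input $z_b$ to agent $b^+$. The signals belonging to agent $i$ are
\[
z_{[i]}:=(z_b)_{b^+=i},\qquad w_{[i]}:=(w_b)_{b^-=i},
\]
both ordered by a fixed enumeration of $\E_i$. Agent $i$ is a stable linear system $H_i$, with scalar output $y_i=H_iz_{[i]}$. Link $b$ is a stable, possibly nonlinear, system $R_b$ driven by $y_{b^-}$. With $(Az)_b:=H_{b^-}z_{[b^-]}$ and $R:=\bigoplus_bR_b$, the network is
\begin{equation}\label{eq:net}
w=R(Az),\qquad z=w+d.
\end{equation}
This is the model $[\![P,R\circ T\circ H]\!]$ of~\cite{mc1}, with the routing matrix $P$ absorbed into the indexing, and the two disturbances added together.

The network is \emph{well-posed} if every $d\in\L_{2e}^{2m}$ gives a unique $z\in\L_{2e}^{2m}$, and $d\mapsto z$ is causal. It is \emph{stable} if this map is also stable. In that case, let
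\[
\nu(R):=\sup_{0\neq d\in\L_2^{2m}}\mx{w}/\mx{d},
\]
and otherwise let $\nu(R):=\infty$. The \emph{ideal} network is the one with $R=I$.

The link uncertainty is described by finitely many forms $\sigma_k$. Each is attached to an agent $i=i(k)$, and is given by
\begin{equation}\label{eq:sigma}
\sigma_k(z,w):=\ip{(y_i,u_i)}{\Phi_k(y_i,u_i)},
\end{equation}
where $y_i=H_iz_{[i]}$, $u_i=w_{[i]}-\one y_i$, and $\Phi_k$ is bounded, linear, and self-adjoint. In~\cite{mc1} there is one such form per agent.

Put $R_\alpha:=I+\alpha(R-I)$. The links $R$ are called \emph{admissible} if, for every $\alpha\in[0,1]$, the network with links $R_\alpha$ is well-posed, and $\sigma_k(z,R_\alpha(Az))\geq0$ for all $k$ and $z\in\L_2^{2m}$. These are the usual hypotheses of the IQC theorem~\cite{megretski}, and they are also made in~\cite{mc1,mc2}. The case $\alpha=0$ is assumed throughout.

\begin{assumption}\label{ass:wp}
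The ideal network is well-posed, and $\sigma_k(z,Az)\geq0$ for all $k$ and $z\in\L_2^{2m}$.
\end{assumption}

Stability of the ideal network is not assumed. Time invariance is required only where it is stated.

\section{Robust stability analysis}\label{sec:robust}

The monolithic certificate of~\cite[eq.~(13)]{mc1}, with scalings $\mu_k\geq0$ allowed, is the existence of $\epsilon>0$ such that
\begin{equation}\label{eq:mono}
\sum_k\mu_k\sigma_k(w,w)\leq-\epsilon\|w\|^2\quad\text{for all }w\in\L_2^{2m}.
\end{equation}
A quantitative version is needed. Call $\beta>0$ a \emph{centralized bound} if, for every $a\in\B$, there exist $\bar\lambda_k\geq0$ and $\bar q_b\geq0$, with $\sum_b\bar q_b\leq\beta^2$, such that
\begin{equation}\label{eq:central}
\|w_a\|^2+\sum_k\bar\lambda_k\sigma_k(z,w)\leq\sum_b\bar q_b\|z_b-w_b\|^2
\end{equation}
for all $z,w\in\L_2^{2m}$. Define $\gamma$ to be the infimum of the centralized bounds. Set $\gamma:=\infty$ if there is none, or if the ideal network is not stable.

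\begin{lemma}\label{lem:central}
One has $\gamma<\infty$ if, and only if, the ideal network is stable and \eqref{eq:mono} holds for some $\mu_k\geq0$ and $\epsilon>0$. In that case, every admissible $R$ gives a stable network, with $\nu(R)\leq\gamma$.
\end{lemma}
\begin{proof}
Setting $z=w$ in \eqref{eq:central}, and summing over $a$, gives \eqref{eq:mono}. Conversely, \eqref{eq:mono} and boundedness of the forms give, for some $C_1,C_2$,
\begin{align*}
\sum_k\mu_k\sigma_k(w+d,w)&\leq-\epsilon\|w\|^2+C_1(\|w\|+\|d\|)\|d\|\\
&\leq-\tfrac{\epsilon}{2}\|w\|^2+C_2\|d\|^2.
\end{align*}
Multiplication by $2/\epsilon$ yields \eqref{eq:central} for every $a$.

The rest is the homotopy argument of~\cite{megretski}. Let $\gamma<\infty$, let $R$ be admissible, and suppose the network with links $R_\alpha$ is stable. Its trajectories in $\L_2$ satisfy $\sigma_k\geq0$, so \eqref{eq:central} gives $\nu(R_\alpha)\leq\gamma$, and $\mx{z}\leq(1+\gamma)\mx{d}$. A solution $z$ for links $R_{\alpha'}$ and disturbance $d\in\L_2^{2m}$ is also the solution for links $R_\alpha$ and disturbance $d+(\alpha'-\alpha)(R-I)(Az)$. Hence, for all $\tau$,
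\[
\mx{\tr_\tau z}\leq(1+\gamma)\big(\mx{d}+C|\alpha'-\alpha|\,\mx{\tr_\tau z}\big),
\]
where $C>0$ depends only on $R$ and $A$. So stability passes from $\alpha$ to $\alpha'$ whenever $|\alpha'-\alpha|\leq1/(2C(1+\gamma))$. Finitely many such steps lead from $0$ to $1$.
\end{proof}

For the most common uncertainty description, the benchmark $\gamma$ is exact.

\begin{proposition}\label{prop:exact}
Let the agents be time-invariant, and let there be one form per link,
\begin{equation}\label{eq:gainbound}
\sigma_b=\|V_by_{b^-}\|^2-\|w_b-y_{b^-}\|^2,
\end{equation}
with $V_b$ stable, linear, and time-invariant. Then $\gamma$ is the supremum of $\nu(R)$ over all admissible $R$.
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

The forms \eqref{eq:gainbound} describe links $R_b=1+\Delta_b\circ V_b$ with $\|\Delta_b\|\leq1$.

The next lemma is the means of localization. It rests on the fact that all signals of one agent can be multiplied by a common constant without changing the signs of its forms.

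\begin{lemma}\label{lem:cut}
Suppose the ideal network is stable, and \eqref{eq:central} holds for the link $a$. Let $\chi:\V\to[0,1]$ satisfy $\chi_{a^-}=1$, and write $\chi_b^\pm:=\chi_{b^\pm}$. Then, for all $z,w\in\L_2^{2m}$,
\begin{equation}\label{eq:cut1}
\|w_a\|^2+\sum_k\bar\lambda_k\chi_{i(k)}^2\sigma_k(z,w)\leq\sum_b\bar q_b\|\chi_b^+z_b-\chi_b^-w_b\|^2.
\end{equation}
Further, the stable systems $K_b:=\chi_b^-\,((I-A)^{-1})_{(a,b)}$ satisfy
\begin{equation}\label{eq:cut2}
\Big\|w_a-\sum_bK_b(w-Aw)_b\Big\|^2\leq\sum_b\bar q_b(\chi_b^+-\chi_b^-)^2\|w_b\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $\chi^\pm$ be the diagonal matrices with entries $\chi_b^\pm$. The substitution $(z,w)\mapsto(\chi^+z,\chi^-w)$ multiplies $(z_{[i]},w_{[i]})$ by $\chi_i$, and hence $\sigma_k$ by $\chi_{i(k)}^2$. Making it in \eqref{eq:central} gives \eqref{eq:cut1}.

The system $(I-A)^{-1}$ is the map $d\mapsto z$ of the ideal network, so it is stable. Let $S:=(I-A)^{-1}A$, which is the map $d\mapsto w$. Assumption~\ref{ass:wp} and \eqref{eq:central} give $\|(Sd)_a\|^2\leq\sum_b\bar q_b\|d_b\|^2$. Since $\chi^-A=A\chi^+$,
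\[
(I-A)\chi^-w=\chi^-(I-A)w+A(\chi^+-\chi^-)w.
\]
Apply $(I-A)^{-1}$, and take coordinate $a$. The signal on the left of \eqref{eq:cut2} is then seen to be $(Sd)_a$ with $d=(\chi^+-\chi^-)w$.
\end{proof}

\section{Main result: Conditions of optimal radius}\label{sec:main}

Fix an integer $r\geq0$ and a level $\Gamma\in(0,\infty)$. A link $a$ with tail $c$ is said to satisfy $\mathrm{C}(r,\Gamma)$ if both of the following hold.
\begin{enumerate}[a)]
\item There exist $\lambda_k\geq0$ for $i(k)\in\V_r(c)$, and $p_b,q_b\geq0$ for $b\in\B_r(c)$, with $\sum_b(p_b+q_b)<1$, such that for all $z,w\in\L_2^{2m}$,
\begin{multline}\label{eq:loca}
\|w_a\|^2+\sum_k\lambda_k\sigma_k(z,w)\\
\leq\sum_b\big(p_b\|w_b\|^2+\Gamma^2q_b\|z_b-w_b\|^2\big).
\end{multline}
\item There exist stable linear $K_b$ for $b^-\in\V_r(c)$, and $p'_b\geq0$ for $b\in\B_r(c)$, with $\sum_bp'_b<1$, such that for all $w\in\L_2^{2m}$,
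\begin{equation}\label{eq:locb}
\Big\|w_a-\sum_bK_b(w-Aw)_b\Big\|^2\leq\sum_bp'_b\|w_b\|^2.
\end{equation}
\end{enumerate}
Condition $\mathrm{C}(r,\infty)$ means that $\mathrm{C}(r,\Gamma)$ holds for some finite $\Gamma$. Define
\begin{equation}\label{eq:psi}
\psi_r(\Gamma):=\sum_{l=1}^{r+1}\Big(\frac{\Gamma}{1+\Gamma}\Big)^l,\qquad\psi_r(\infty):=r+1.
\end{equation}

\begin{remark}
Both parts involve only the models and forms of the agents in $\V_r(c)$, and the signals on $\B_r(c)$. No variable is shared between the problems of different links. Each problem is convex in its unknowns, and \eqref{eq:loca} is linear in finitely many scalars. Part~b) replaces the global assumption of ideal stability made in~\cite{mc1,mc2}.
\end{remark}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:wp}, for every graph, every $r\geq0$, and every $\Gamma\in(0,\infty]$:
\begin{enumerate}[i)]
\item If all links satisfy $\mathrm{C}(r,\Gamma)$, then $\gamma$ is finite and $\gamma\leq\Gamma$. In particular, the ideal network is stable, and every admissible $R$ gives a stable network with $\nu(R)\leq\Gamma$.
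\item If $\gamma<\psi_r(\Gamma)$, then all links satisfy $\mathrm{C}(r,\Gamma)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition $\mathrm{C}(r,\Gamma)$ weakens as $\Gamma$ grows, there are finitely many links, and $\psi_r(\Gamma)\to r+1$ as $\Gamma\to\infty$. So it suffices to treat finite $\Gamma$.

i) Collect the data of link $a$ in row $a$ of arrays $K$, $\boldsymbol{\lambda}$, $\mathbf{p}$, and $\mathbf{q}$, padded with zeros. By \eqref{eq:locb}, the stable linear system $E:=I-K(I-A)$ satisfies $\mx{Ew}\leq\vartheta\mx{w}$ for some $\vartheta<1$. In the ideal network, $w-Aw=Ad$, and so $w=Ew+KAd$. For $d\in\L_2^{2m}$ and all $\tau$, it follows that
\[
(1-\vartheta)\mx{\tr_\tau w}\leq\mx{KAd}.
\]
Thus the ideal network is stable.

For fixed $z,w$, let $\mathbf{w}$, $\mathbf{d}$, and $\boldsymbol{\sigma}$ be the real vectors with entries $\|w_b\|^2$, $\|z_b-w_b\|^2$, and $\sigma_k(z,w)$. The inequalities \eqref{eq:loca} read $(I-\mathbf{p})\mathbf{w}+\boldsymbol{\lambda}\boldsymbol{\sigma}\leq\Gamma^2\mathbf{q}\mathbf{d}$. Multiplication by the non-negative matrix $M:=(I-\mathbf{p})^{-1}$ gives
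\[
\mathbf{w}+M\boldsymbol{\lambda}\boldsymbol{\sigma}\leq\Gamma^2M\mathbf{q}\mathbf{d}.
\]
Row $a$ of this is \eqref{eq:central}. Since $M\mathbf{q}\one\leq M(I-\mathbf{p})\one=\one$, the level $\Gamma$ is a centralized bound. Lemma~\ref{lem:central} gives the remaining claims.

ii) Put $\theta:=\Gamma/(1+\Gamma)$ and $\kappa:=1/(1-\theta^{r+1})$. Then $\Gamma(1-\theta)=\theta$, and $\psi_r(\Gamma)=\Gamma/\kappa$. Choose a centralized bound $\beta<\Gamma/\kappa$. Fix a link $a$ with tail $c$, and take $\bar\lambda,\bar q$ as in \eqref{eq:central}. Define
\[
f(l):=\kappa\,(1-\theta^{r+1-l}),\qquad0\leq l\leq r+1.
\]
This function decreases from $f(0)=1$ to $f(r+1)=0$, and
\begin{equation}\label{eq:profile}
\Gamma\big(f(l)-f(l+1)\big)+f(l)=\kappa,\qquad0\leq l\leq r.
\end{equation}
Let $\chi_i:=f(\dist(c,i))$ on $\V_r(c)$, and $\chi_i:=0$ elsewhere. Put $s_b:=\Gamma|\chi_b^+-\chi_b^-|$. If the ends of $b$ lie at distances $l$ and $l+1$ from $c$, with $l\leq r$, then \eqref{eq:profile} gives $s_b+\chi_b^+\leq\kappa$. Otherwise $s_b=0$, and the same bound holds because $\kappa\geq1$. Now
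\[
\chi_b^+z_b-\chi_b^-w_b=(\chi_b^+-\chi_b^-)w_b+\chi_b^+(z_b-w_b).
\]
By \eqref{eq:cs}, the squared norm of this signal is at most
\[
\kappa\big(s_b\|w_b\|^2/\Gamma^2+\chi_b^+\|z_b-w_b\|^2\big).
\]
Therefore \eqref{eq:cut1} implies \eqref{eq:loca}, with
\[
\lambda_k=\bar\lambda_k\chi_{i(k)}^2,\qquad p_b=\frac{\kappa\bar q_bs_b}{\Gamma^2},\qquad q_b=\frac{\kappa\bar q_b\chi_b^+}{\Gamma^2}.
\]
These coefficients have the required supports, and $\sum_b(p_b+q_b)\leq\kappa^2\beta^2/\Gamma^2<1$.

For part~b), take instead $\chi_i:=(1-\dist(c,i)/(r+1))_+$. Then \eqref{eq:cut2} is \eqref{eq:locb}, with $p'_b=\bar q_b(\chi_b^+-\chi_b^-)^2$. The supports are again as required, and $\sum_bp'_b\leq\beta^2/(r+1)^2<1$, since $\beta<\psi_r(\Gamma)<r+1$.
\end{proof}

\begin{corollary}\label{cor:main}
Under Assumption~\ref{ass:wp}:
\begin{enumerate}[i)]
\item Whenever $\gamma<\infty$, robust stability is certified at radius $r=\lfloor\gamma\rfloor$.
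\item If $0<\gamma<\infty$ and $\epsilon>0$, the bound $\Gamma=(1+\epsilon)\gamma$ is certified whenever $r+1\geq(1+\Gamma)\ln(1+1/\epsilon)$.
\item In the setting of Proposition~\ref{prop:exact}, a family of networks has $\nu(R)$ bounded, uniformly over its members and their admissible links, if and only if there are $r$ and $\Gamma<\infty$ such that every link of every member satisfies $\mathrm{C}(r,\Gamma)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Item~i) is the case $\Gamma=\infty$ of Theorem~\ref{thm:main}. For~ii), $\theta<e^{-1/(1+\Gamma)}$ gives $\theta^{r+1}<\epsilon/(1+\epsilon)$, so $\psi_r(\Gamma)=\Gamma(1-\theta^{r+1})>\gamma$. For~iii), combine Theorem~\ref{thm:main} and Proposition~\ref{prop:exact}, noting that $\psi_r(\Gamma)\to\Gamma$ as $r\to\infty$.
\end{proof}

It is shown next that the threshold $\psi_r(\Gamma)$ cannot be raised by any method. Fix $\delta\geq0$. Let $\mathfrak{N}_\delta$ be the class of networks whose agents have stable, strictly proper, rational transfer functions, and whose forms are \eqref{eq:gainbound} with $V_b=\delta$. By Proposition~\ref{prop:exact}, $\gamma$ is the true worst-case gain on this class.

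An \emph{$r$-local test} is any rule by which each agent $c$ accepts or rejects, given $\delta$, the whole graph, and the models $H_i$ for $i\in\V_r(c)$. It is \emph{sound at level $\Gamma$} if $\gamma$ is finite and at most $\Gamma$ for every network in $\mathfrak{N}_\delta$ that all agents accept. Checking $\mathrm{C}(r,\Gamma)$ on the links that leave $c$ is such a test.

\begin{theorem}\label{thm:sharp}
Let $\delta\geq0$, $r\geq0$, $\Gamma\in(0,\infty]$, and $\beta>\psi_r(\Gamma)$. For every $r$-local test that is sound at level $\Gamma$, there is a network in $\mathfrak{N}_\delta$ with $\gamma<\beta$ that some agent rejects.
\end{theorem}
\begin{proof}
Choose $\rho$ and an integer $h\geq2$ such that
\begin{equation}\label{eq:rho}
\sum_{l=1}^{r+1}\rho^l+\frac{r}{h}<\beta,
\end{equation}
with $\Gamma/(1+\Gamma)<\rho<1$ if $\Gamma$ is finite, and $\rho=1$ otherwise. Finite regular graphs exist with any degree at least two and arbitrarily large girth~\cite{erdos}. Take $\G$ to be $2h$-regular, with girth at least $2r+2$. Orient its edges along Euler tours, so that each vertex has $h$ incoming edges, and write $j\to i$ for an oriented edge. Let $\Sigma$ be the network with agents
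\[
y_i=\frac{\rho}{(1+\delta)h}\,\frac{1}{s+1}\sum_{j\to i}z_{(j,i)}.
\]
The links $R_b=1+\delta$ are admissible. With these, and the same disturbance $d_0$ on all links, every $w_b$ equals $\rho(s+1-\rho)^{-1}d_0$. So $\Sigma$ has $\gamma\geq\rho/(1-\rho)>\Gamma$ if $\Gamma$ is finite, and $\gamma=\infty$ otherwise. By soundness, some agent $c$ rejects $\Sigma$.

Form $\Sigma_c$ by setting $H_i=0$ for all $i\notin\V_r(c)$. Agent $c$ has the same data as before, so it rejects $\Sigma_c$. It remains to show that $\Sigma_c$ has $\gamma<\beta$.

By the girth condition, $\V_r(c)$ induces a tree. So $\Sigma_c$ has no feedback loop, and it is stable for all admissible links. Let $\mx{d}\leq1$, and put $W_i:=(1+\delta)\|y_i\|$. Then $\|w_b\|\leq W_{b^-}$. Also, $W_i=0$ outside $\V_r(c)$, while inside it
\[
W_i\leq\rho+\frac{\rho}{h}\sum_{j\to i}W_j.
\]
Iteration gives $W_i\leq\sum_{l\geq0}\rho^{l+1}f_l(i)$. Here $f_l(i)$ is the fraction that stay in $\V_r(c)$ of the $h^l$ walks of length $l$ that start at $i$ and run against the orientation.

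Such a walk never reverses an edge, so inside the tree it is a path. Hence $f_l(i)=0$ for $l>2r$. A path whose first step is away from $c$ keeps moving away from $c$, and so has length at most $r$. At most one of the $h$ possible first steps is towards $c$. Hence $f_l(i)\leq1/h$ for $l>r$. Every $W_i$ is therefore at most the left side of \eqref{eq:rho}, and Proposition~\ref{prop:exact} gives $\gamma<\beta$.
\end{proof}

\begin{remark}
The gain in the norm $\|\cdot\|$ could not play the role of $\gamma$. Take $\delta=0$, $\rho=1$, and $h\geq100$ in the proof above. The adjacency matrix of a tree with degrees at most $2h$ has norm at most $2\sqrt{2h}$. So in $\Sigma_c$,
\[
\|y\|\leq\sqrt{8/h}\,\|y\|+\|d\|/\sqrt{h},
\]
and $\|w\|=\sqrt{2h}\,\|y\|\leq2\|d\|$. Thus, for every $r$, each sound $r$-local test rejects some network whose ordinary gain is at most~$2$.
\end{remark}

\section{Single-agent conditions}\label{sec:single}

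Now let neighbours share multipliers. For each edge $\{i,j\}$, let $\xi_{ij}$ and $\xi_{ji}$ be forms on $\L_2\times\L_2$ with
\begin{equation}\label{eq:anti}
\xi_{ji}(x',x)=-\xi_{ij}(x,x').
\end{equation}
The \emph{single-agent conditions} hold if there exist such forms, $\mu_k\geq0$, and $\epsilon>0$, such that for every agent $i$ and all its signals,
\begin{multline}\label{eq:single}
\sum_{k:\,i(k)=i}\mu_k\sigma_k(z,w)+\sum_{j\in\N_i}\xi_{ij}(w_{(i,j)},z_{(j,i)})\\
\leq-\epsilon\big(\|z_{[i]}\|^2+\|w_{[i]}\|^2\big).
\end{multline}
Each inequality involves the model of only one agent.

For comparison, the conditions of~\cite{mc1,mc2} are recalled in the present notation. There is one form $\sigma_i$ per agent. Abbreviate $z_i:=z_{[i]}$, put $v_i:=z_{[i]}-w_{[i]}$, and expand
\[
\sigma_i=\ip{z_i}{\Xi_{1,i}z_i}+2\ip{z_i}{\Xi_{2,i}v_i}+\ip{v_i}{\Xi_{3,i}v_i}.
\]
A superscript $e$ indicates that all coordinates except the one for edge $e$ are set to zero. Given diagonal $D_i\succeq\Xi_{3,i}$, and $\epsilon_e,\epsilon_c>0$, define
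\begin{align*}
F_e:={}&\sum_{i\in e}\big(\ip{z_i^e}{\Xi_{1,i}z_i}+2\ip{z_i}{\Xi_{2,i}v_i^e}\\
&\qquad+\ip{v_i^e}{D_iv_i^e}+\epsilon_e\|z_i^e\|^2\big),\\
F_c:={}&\ip{z_c}{\Xi_{1,c}z_c}+\epsilon_c\|z_c\|^2+\sum_{e\neq e'\in\E_c}\ip{v_c^e}{\Xi_{3,c}v_c^{e'}}\\
&+\sum_{e\in\E_c}\sum_{i\in e}\big(\ip{z_i}{\Xi_{2,i}v_i^e}+\tfrac12\ip{v_i^e}{\Xi_{3,i}v_i^e}\big).
\end{align*}
The link-wise conditions~\cite[Prop.~1]{mc1} require $F_e\leq0$ whenever $z=w$, for every edge $e$. The neighbourhood conditions~\cite[Prop.~1]{mc2} require the same of $F_c$, for every agent $c$.

Call a form in $(z,w)$ \emph{separable} if it is a sum $\sum_iF^i(z_{[i]},w_{[i]})$. Call it \emph{neutral} if it equals $\sum_i\sum_{j\in\N_i}\xi_{ij}(w_{(i,j)},z_{(j,i)})$, subject to \eqref{eq:anti}. The neutral forms make up a vector space, they vanish when $z=w$, and they include each $\|z_b\|^2-\|w_b\|^2$.

Let $\C$ be the set of separable forms $F$ such that, for every $\eta>0$, some neutral $Q$ satisfies $F+Q\leq\eta(\|z\|^2+\|w\|^2)$. This is a convex cone. It contains the neutral forms, and every separable form that lies below one of its members. Observe that \eqref{eq:single} is feasible if
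\begin{equation}\label{eq:cone}
\sum_k\mu_k\sigma_k+\epsilon\|w\|^2\in\C\quad\text{for some }\epsilon>0.
\end{equation}
Indeed, add the neutral form $\frac{\epsilon}{2}(\|z\|^2-\|w\|^2)$, take $\eta=\epsilon/4$, and set the signals of all agents but one to zero.

The following is the familiar elimination of leaves by Schur complements; compare~\cite{andersen,jokic}. Signals are \emph{matched} on a set of edges if $z_b=w_b$ for both links of each of these edges.

\begin{lemma}\label{lem:forest}
Let $\T\subset\E$ be a forest. If a separable form $F$ is non-positive for all signals matched on $\T$, then $F\in\C$.
\end{lemma}
\begin{proof}
Subtract $\eta(\|z\|^2+\|w\|^2)$ from $F$, so that it becomes uniformly negative on the matched signals. It suffices to find a neutral form whose addition makes every $F^i$ non-positive. Use induction on $|\T|$, for sums $\sum_iF^i$ over any set of agents that contains the ends of $\T$. If $\T$ is empty, every $F^i$ is already non-positive.

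Otherwise, let $i$ be a leaf of $\T$, attached to $j$. Setting the signals of all other agents to zero shows that $F^i$ is uniformly negative on the subspace $w_{(i,j)}=z_{(j,i)}=0$. Hence
\[
\phi(x,x'):=\max\{F^i\mid w_{(i,j)}=x,\ z_{(j,i)}=x'\}
\]
is a form, given by a Schur complement. Put $\xi_{ij}:=-\phi$. Then $F^i+\xi_{ij}\leq0$, and $F^j$ is replaced by $F^j+\phi(z_{(i,j)},w_{(j,i)})$. Maximizing the hypothesis over the other signals of agent $i$ shows that the sum over the remaining agents is uniformly negative on the signals matched on $\T\setminus\{\{i,j\}\}$. This completes the induction.
\end{proof}

\begin{theorem}\label{thm:single}
Under Assumption~\ref{ass:wp}:
\begin{enumerate}[i)]
\item The single-agent conditions imply \eqref{eq:mono}, and hence $\gamma<\infty$ if the ideal network is stable. They are implied by the conditions of~\cite[Prop.~1]{mc1}, and also by those of~\cite[Prop.~1]{mc2}.
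\item Let $g\geq3$ be an integer. If $\G$ has no cycle shorter than $g$, and $\gamma<g/2$, then the single-agent conditions hold.
\item For every integer $g\geq3$, there is a network on the cycle of length $g$, with $\gamma=g/2$, for which they fail.
\end{enumerate}
\end{theorem}
\begin{proof}
i) Summing \eqref{eq:single} over $i$, at $z=w$, gives \eqref{eq:mono}. Next, $F_e$ is separable, and depends on $w$ only through the links of $e$. So if it is non-positive when $z=w$, it is non-positive for all signals matched on $\{e\}$, and $F_e\in\C$ by Lemma~\ref{lem:forest}. The same applies to $F_c$ and the star $\E_c$. Collecting terms shows that each of $\sum_eF_e$ and $\sum_cF_c$ is at least $\sum_i\sigma_i+\epsilon\|z\|^2$, where $\epsilon$ is the least $\epsilon_e$ or $\epsilon_c$. Since $\|w\|^2-\|z\|^2$ is neutral, \eqref{eq:cone} follows in either case.

ii) Take a centralized bound $\beta<g/2$. Fix a link $a$ with tail $c$, and apply Lemma~\ref{lem:cut} with
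\[
\chi_i:=(1-2\dist(c,i)/g)_+.
\]
Let $\T$ consist of the edges $\{i,j\}$ with $\chi_i>\chi_j>0$. A vertex $j\neq c$ with $\chi_j>0$ has just one neighbour closer to $c$, since two would give a cycle of length at most $2\dist(c,j)<g$. So $\T$ is a forest.

Every edge $\{i,j\}\notin\T$ satisfies $\chi_i+\chi_j\leq2/g$. If one of the two values is zero, this holds because the values at neighbours differ by at most $2/g$. Otherwise both ends lie at the same distance $l$ from $c$. The edge then closes a cycle of length at most $2l+1$, so $l\geq(g-1)/2$, and $\chi_i=\chi_j\leq1/g$.

Consequently, there are $t_b\in[0,1]$ such that, for all signals matched on $\T$,
\[
\|\chi_b^+z_b-\chi_b^-w_b\|^2\leq\frac{4}{g^2}\big(t_b\|z_b\|^2+(1-t_b)\|w_b\|^2\big).
\]
For the links of $\T$ this is an equality, and for the others it follows from \eqref{eq:cs}. Insert this bound in \eqref{eq:cut1}, apply Lemma~\ref{lem:forest}, and add neutral forms to replace each $\|z_b\|^2$ by $\|w_b\|^2$. The outcome is
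\[
\|w_a\|^2-\sum_bp_{ab}\|w_b\|^2+\sum_k\lambda_{ak}\sigma_k\in\C,
\]
with $\lambda_{ak}:=\bar\lambda_k\chi_{i(k)}^2$ and $p_{ab}:=4\bar q_b/g^2$. The row sums of $\mathbf{p}=(p_{ab})$ are at most $4\beta^2/g^2<1$. Add these members of $\C$ over $a$, with the non-negative weights $\one^\top(I-\mathbf{p})^{-1}$. This gives \eqref{eq:cone}, with $\epsilon=1$.

iii) On the cycle $1,\dots,g$, take the static agents $y_1=-z_{(g,1)}$ and $y_i=z_{(i-1,i)}$ for $i\geq2$. Use the forms \eqref{eq:gainbound} with $V_b=0$, so that only ideal links are admissible. Solving \eqref{eq:net} shows that each $y_i$ is a combination of the $g$ disturbances on the links $(g,1),(1,2),\dots,(g-1,g)$, with coefficients $\pm\frac12$. So $\gamma=g/2$, by Proposition~\ref{prop:exact}.

Take $0\neq x\in\L_2$. Set $w_b=x$ for all $b$. Set $z_b=-x$ on the two links of the edge $\{1,g\}$, and $z_b=x$ elsewhere. Then every $y_i$ equals $x$, and every $\sigma_b$ vanishes. The two multiplier terms of each edge cancel by \eqref{eq:anti}; on $\{1,g\}$ this uses $\xi_{1g}(x,-x)=\xi_{1g}(-x,x)$. The left sides of \eqref{eq:single} thus sum to zero, while the right sides are negative.
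\end{proof}

\begin{remark}
Both inclusions in Theorem~\ref{thm:single}\,i) are strict. Let
\[
\sigma_i=\sum_{b^-=i}\mu_b\big(\delta^2\|y_i\|^2-\|w_b-y_i\|^2\big),\qquad\mu_b>0,
\]
and suppose agent $i$ has distinct neighbours $c$ and $j$. Let $z=w$ equal $x$ on the link $(j,i)$, equal $tx'$ on the link $(i,c)$, and vanish elsewhere. With $e=\{c,i\}$, both $F_e$ and $2F_c$ equal
\[
2t\mu_{(i,c)}\ip{x'}{y_i}+O(t^2),
\]
where $y_i$ is the response of $H_i$ to $x$. Non-positivity for all real $t$ and all $x'$ forces $y_i=0$. So for these multipliers, either of the earlier conditions requires $H_i=0$ at every agent with two or more neighbours. By contrast, \eqref{eq:single} holds on any forest with $\gamma<\infty$, and on any graph with $\gamma<3/2$.
\end{remark}

\section{Conclusions}\label{sec:conc}

For well-posed networks of stable linear agents with IQC link uncertainty, the centralized gain bound $\gamma$ determines how local a stability certificate can be. Conditions of radius $\lfloor\gamma\rfloor$ suffice on every graph, and they also verify stability with ideal links. The guarantee $\gamma<\psi_r(\Gamma)$ is the best available to any $r$-local test. With one shared multiplier per edge, conditions on single agents recover the monolithic IQC as soon as the girth exceeds $2\gamma$.

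The size of each local problem is that of a ball of radius $r$, which can be large when the graph expands quickly. The lower bound of Theorem~\ref{thm:sharp} concerns tests that exchange no multipliers. The optimal gain guarantee for tests that do is not determined here.

\appendix
\noindent\textbf{\emph{Proof of Proposition~\ref{prop:exact}.}}
Let $\gamma_*$ be the supremum of $\nu(R)$ over admissible $R$. Lemma~\ref{lem:central} gives $\gamma_*\leq\gamma$, so suppose $\gamma_*<\infty$. The ideal network is then stable. For $z,w\in\L_2^{2m}$, write
\[
d:=z-w,\qquad u:=w-Az,\qquad x_b:=V_b(Az)_b,
\]
so that $\sigma_b=\|x_b\|^2-\|u_b\|^2$. Let $S_\tau$ denote delay by $\tau$. Note that $\ip{v}{S_\tau v'}\to0$ as $\tau\to\infty$, for all $v,v'\in\L_2$.

\emph{Step 1: if all $\sigma_b\geq0$, then $\mx{w}\leq\gamma_*\mx{d}$.}
Fix an integer $N\geq1$, and $\tau>0$. Put $\Delta_b:=0$ if $x_b=0$, in which case $u_b=0$. Otherwise, put
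\[
\Delta_bv:=\frac{1}{\|x_b\|^2}\sum_{l=1}^N\ip{v}{S_{(l-1)\tau}\tr_\tau x_b}\,S_{l\tau}\tr_\tau u_b.
\]
The delayed copies have disjoint supports, so $\|\Delta_b\|\leq\|u_b\|/\|x_b\|\leq1$. The output of $\Delta_b$ on $[l\tau,(l+1)\tau)$ depends only on its input before $l\tau$. Thus $\Delta_b$ is causal, and the network with links $1+\alpha\Delta_bV_b$ can be solved uniquely and causally, one interval at a time, using well-posedness of the ideal network. So the links $R_b:=1+\Delta_bV_b$ are admissible.

Put $\tilde z:=\sum_{l=0}^NS_{l\tau}z$, $\tilde w:=R(A\tilde z)$, and $\tilde d:=\tilde z-\tilde w$. These signals solve \eqref{eq:net}, so $\mx{\tilde w}\leq\gamma_*\mx{\tilde d}$. By time invariance, the input to $\Delta_b$ is $\sum_{l=0}^NS_{l\tau}x_b$. As $\tau\to\infty$, its output differs from $\sum_{l=1}^NS_{l\tau}u_b$ by $o(1)$ in norm. Hence
\[
\tilde w=\sum_{l=0}^NS_{l\tau}w-u+o(1),\qquad\tilde d=\sum_{l=0}^NS_{l\tau}d+u+o(1).
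\]
Letting $\tau\to\infty$ gives
\[
\sqrt{N+1}\,\big(\mx{w}-\gamma_*\mx{d}\big)\leq(1+\gamma_*)\mx{u}.
\]
Since $N$ is arbitrary, the claim follows.

\emph{Step 2: separation.}
Fix $\eta>0$, and put $\beta:=\gamma_*+(1+\gamma_*)\eta$. Suppose $\sigma_b>-\eta^2$ and $\|d_b\|<1$ for all $b$. Then $\|u_b\|\leq\|x_b\|+\eta$. Keeping $z$ fixed, scale each $u_b$ down, if necessary, until $\sigma_b\geq0$. This changes $w_b$ and $d_b$ by at most $\eta$ in norm. So Step~1 gives $\mx{w}\leq\beta$ for the original signals.

Fix a link $a$, and consider
\[
J(z,w):=\big(\|w_a\|^2,\ (\|d_b\|^2)_b,\ (\sigma_b)_b\big)\in\mathbb{R}^{1+4m}.
\]
This map is homogeneous of degree two. By time invariance, $J(\zeta+S_\tau\zeta')\to J(\zeta)+J(\zeta')$ as $\tau\to\infty$, for any two signal pairs $\zeta$ and $\zeta'$. So the closure of its range is a convex cone. By the preceding paragraph, this cone does not meet the open convex set
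\[
\mathcal{O}:=\{(s,t,t')\mid s>\beta^2,\ t_b<1,\ t'_b>-\eta^2\text{ for all }b\}.
\]
Hence some non-zero linear functional
\[
\lambda_0s-\sum_b\bar q_bt_b+\sum_b\bar\lambda_bt'_b
\]
is non-positive on the cone, and non-negative on $\mathcal{O}$. The unbounded directions of $\mathcal{O}$ force $\lambda_0,\bar q_b,\bar\lambda_b\geq0$. Evaluation at its corner gives
\[
\lambda_0\beta^2\geq\sum_b\bar q_b+\eta^2\sum_b\bar\lambda_b.
\]
In particular, $\lambda_0>0$. Division by $\lambda_0$ yields \eqref{eq:central}, with $\sum_b\bar q_b\leq\beta^2$. Thus $\gamma\leq\beta$, and letting $\eta\to0$ gives $\gamma\leq\gamma_*$. \hfill$\square$

\end{document}
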